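# The Worst-Case Price of an Unknown Change Duration Under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many monitoring problems a change lasts for a finite, unknown time, and false alarms are measured by the local conditional probability of false alarm (LPFA) in a window of $m$ observations. Sokolov, Spivak, and Tartakovsky designed three maximum likelihood rules for this criterion with i.i.d. data. We determine how far such guarantees extend to their general model, in which the data may be arbitrarily dependent and non-stationary. The rule that scans $d$ consecutive durations with threshold $b$ has worst-case LPFA exactly $1-(1-e^{-b})^{m+d-1}$; for CUSUM this equals one. We then consider all rules that see the data only through likelihood ratios and that, for every change point and duration, detect the change at least as often as its log-likelihood ratio reaches $b$. Every non-randomized rule of this kind has worst-case LPFA one. For randomized rules we find the minimax LPFA exactly, for all $b>0$ and $m$, and show that a CUSUM with a random threshold attains it. For $m=1$ it is $e^{-b/2}$, whereas $e^{-b}$ is attainable with a known duration or with independent data. A lower bound of the same order holds in a single known model. Finally, for small LPFA we characterize, up to universal constants, the nondecreasing duration-dependent thresholds that can be guaranteed.

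## 1. Introduction

Intermittent changes arise in navigation integrity monitoring, network security, radar surveillance, and epidemiology (Tartakovsky, Nikiforov, and Basseville 2014). The observations in these applications are often dependent, and sometimes the measurement process itself makes them so. For example, a radar may search until it gets an alert and then wait for a scheduled confirmation dwell. A screening program may send its positive samples to be retested in one batch.

With dependent data, a large average run length (ARL) to false alarm does not prevent false alarms from concentrating at certain times. This motivates the local conditional probability of false alarm of Tartakovsky (2005). Sokolov, Spivak, and Tartakovsky (2023), hereafter SST, made it the constraint in their formulation of intermittent change detection. They showed that maximizing the likelihood ratio leads to three familiar rules:

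- the finite moving average (FMA), when the duration is known;
- the window-limited CUSUM (WL CUSUM), when the duration is bounded;
- the CUSUM of Page (1954), when nothing is known about the duration.

SST pose the problem for a general dependent model, but their design results assume i.i.d. data. They use integral equations for CUSUM. For the other two rules they use association of partial sums, building on Guépié, Fillatre, and Nikiforov (2017).

Less is known about the general model. Lai (1998) showed that CUSUM with threshold $b$ has ARL at least $e^b$, and gave a union bound on the *unconditional* local false alarm probability of WL CUSUM. Pergamenchtchikov and Tartakovsky (2018) proved first-order delay optimality of the Shiryaev–Roberts rule with the conditional probability controlled up to a finite horizon. Shin, Ramdas, and Rinaldo (2024) obtained ARL guarantees from supermartingale properties alone, and Ramdas (2026, Appendix A) recast the local criterion in terms of their e-detectors. To our knowledge, the smallest conditional false alarm probability that can be guaranteed under dependence, for a given detection requirement, has not been found.

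The contribution of this paper is as follows.

1. We find the exact worst-case LPFA, over all models, of FMA, WL CUSUM, and CUSUM (Theorem 1).
2. We show that no non-randomized likelihood ratio rule retains the detection guarantee of CUSUM while keeping the worst-case LPFA below one (Theorem 2).
3. We solve the same problem exactly for randomized likelihood ratio rules (Theorem 3). For fixed $m$ and small LPFA $\alpha$, a threshold common to all durations must be about $2|\log\alpha|$, while $|\log\alpha|$ suffices for independent data.
4. We give a lower bound for arbitrary stopping times in one known model (Proposition 1). It shows that WL CUSUM is asymptotically minimax when its window is not too long. It also leads to a Kraft-type criterion for duration-dependent thresholds (Theorem 4).

Section 2 formulates the problem. Section 3 treats the maximum likelihood rules, and Section 4 treats all likelihood ratio rules when the duration is unrestricted. Section 5 concerns the choice of thresholds, and Section 6 discusses the scope of the results.

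## 2. Change detection formulation

### 2.1. The general model

Let $Y_1,Y_2,\dots$ be the observations and $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. Given the past, $Y_n$ has conditional density $f_n$ if $\nu<n\le\nu+N$, and $g_n$ otherwise. A *model* is any pair of sequences $(f_n),(g_n)$ of conditional densities with $f_n\ll g_n$. As in SST, the densities do not depend on $\nu$ or $N$. We write $\mathsf P_{\nu,k}$ for the law with change point $\nu$ and duration $N=k$, and $\mathsf P_\infty$ for the law with no change.

Put $\Lambda_n=f_n(Y_n)/g_n(Y_n)$ and $L_i^n=\Lambda_{i+1}\cdots\Lambda_n$. Our upper bounds for general models use only the property

$$\mathsf E_\infty[\Lambda_n\mid\mathcal F_{n-1}]\le1. \tag{1}$$

It implies Ville's inequality: $\mathsf P_\infty(\sup_{n>i}L_i^n\ge c\mid\mathcal F_i)\le1/c$ for every $\mathcal F_i$-measurable $c>0$.

### 2.2. Classes of procedures

Stopping times $T\ge1$ may be randomized by i.i.d. variables $U_1,U_2,\dots$ that are uniform on $(0,1)$ and independent of the data. With $u_n=\mathsf P_\infty(T>n)$, the conditional and unconditional local probabilities of false alarm are

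$$\mathsf{LPFA}_m(T)=\sup_{\ell\ge0:\,u_\ell>0}\Big(1-\frac{u_{\ell+m}}{u_\ell}\Big),\qquad \mathsf{LPFA}^\star_m(T)=\sup_{\ell\ge0}\,(u_\ell-u_{\ell+m}).$$

Clearly $\mathsf{LPFA}^\star_m\le\mathsf{LPFA}_m$.

A *likelihood ratio (LR) rule* has the form

$$T=\inf\{n\ge1: U_n\le\phi_n(\Lambda_1,\dots,\Lambda_n)\},$$

where the measurable functions $\phi_n$ take values in $[0,1]$ and do not depend on the model. It is *non-randomized* if they take values in $\{0,1\}$. No monotonicity, time homogeneity, or memory limit is imposed. For an LR rule, $\overline{\mathsf{LPFA}}_m(T)$ denotes the supremum of $\mathsf{LPFA}_m(T)$ over all models.

### 2.3. The optimization problem

Let $\mathbf b=(b_1,b_2,\dots)$ with $0<b_k\le\infty$, and put $B_k=e^{b_k}$. For $0<\beta\le1$ consider the requirement

$$\mathsf P_{\nu,k}(T\le\nu+k\mid T>\nu)\ \ge\ \beta\,\mathsf P_{\nu,k}(L_\nu^{\nu+k}\ge B_k\mid T>\nu) \tag{2}$$

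for all $k\ge1$ and all $\nu\ge0$ with $u_\nu>0$. The right side refers to a test that is told where the change starts and ends. Splitting according to whether $T>\nu$ shows that (2) implies, for all $\nu$ and $k$,

$$\mathsf P_{\nu,k}(T\le\nu+k)\ge\beta\,\mathsf P_{\nu,k}(L_\nu^{\nu+k}\ge B_k). \tag{3}$$

We call an LR rule *$\mathbf b$-reliable* if it satisfies (2) with $\beta=1$ in every model. If all $b_k$ equal a finite $b$, we say *$b$-reliable* and write $B=e^b$. Any LR rule that stops no later than

$$T_{\mathbf b}=\inf\{n\ge1: L_{n-k}^n\ge B_k\text{ for some }k\le n\}$$

is $\mathbf b$-reliable. For i.i.d. data, (2) with $\beta=1$ is the inequality behind the detection bounds in Sections 4.2 and 4.3 of SST.

The problem is to minimize $\overline{\mathsf{LPFA}}_m(T)$ over $\mathbf b$-reliable rules.

### 2.4. Trial models

All lower bounds use one building block. For $x\ge1$, an *$x$-trial* is a binary observation that succeeds with probability $1/x$ under $g_n$ and with probability one under $f_n$. Its likelihood ratio is $x$ on success and $0$ on failure. A $1$-trial carries no information and is called *idle*. Choosing $x$ at each step as a function of the past defines a model.

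**Lemma 1.** *Let $T$ be $b$-reliable. Suppose that $w_1,\dots,w_n\in\{0\}\cup[1,\infty)$ and that some block of consecutive $w_j$ has product at least $B$. If the first $n$ likelihood ratios are $w_1,\dots,w_n$, then $T\le n$ almost surely.*

*Proof.* We may assume that the block is $w_{\nu+1},\dots,w_n$. Consider independent observations, the $j$th being a $w_j$-trial if $w_j\ge1$ and a $2$-trial if $w_j=0$. Under $\mathsf P_{\nu,n-\nu}$ we have $L_\nu^n\ge B$ almost surely, so $T\le n$ almost surely by (3). The given sequence has positive probability under this law. ∎

## 3. Maximum likelihood rules

Suppose that the duration lies in $\mathcal D=\{N_1,\dots,N_2\}$, and let $d=N_2-N_1+1$. The maximum likelihood rule is

$$T_{\mathcal D}=\inf\{n\ge1: L_{n-k}^n\ge B\text{ for some }k\in\mathcal D,\ k\le n\}.$$

The choices $\mathcal D=\{M\}$, $\{1,\dots,M\}$, and $\{1,2,\dots\}$ give the classical FMA, WL CUSUM, and CUSUM.

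For comparison, suppose first that $f_n$ and $g_n$ do not depend on the past. The events $\{T_{\mathcal D}>n-1\}$ and $\{\max_{k\le n}L_{n-k}^n<B\}$ are decreasing in the independent variables $\Lambda_j$, so they are nonnegatively correlated (Esary, Proschan, and Walkup 1967). The second has probability at least $1-1/B$, by Ville's inequality in reversed time. Hence, for every $\mathcal D$,

$$\mathsf{LPFA}_m(T_{\mathcal D})\le1-(1-e^{-b})^m. \tag{4}$$

In the general model the following lemma takes the place of association.

**Lemma 2.** *Let $(Z_j,\mathcal G_j)_{0\le j\le r}$ be a nonnegative supermartingale with $Z_0=1$. Let $c_1,\dots,c_r\in(0,\infty]$ be $\mathcal G_0$-measurable, and put $G_j=\{Z_1<c_1,\dots,Z_j<c_j\}$. Then $\mathsf E[Z_r\mathbf 1_{G_r}\mid\mathcal G_0]\le\mathsf P(G_r\mid\mathcal G_0)$.*

*Proof.* Let $e_j=\mathsf E[(Z_j-1)\mathbf 1_{G_j}\mid\mathcal G_0]$, so that $e_0=0$. Where $c_j\le1$, clearly $e_j\le0$. Where $c_j>1$, we have $Z_j>1$ on $G_{j-1}\setminus G_j$, and so

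$$e_j\le\mathsf E[(Z_j-1)\mathbf 1_{G_{j-1}}\mid\mathcal G_0]\le e_{j-1}.$$

By induction, $e_r\le0$. ∎

**Theorem 1.** *For all $b>0$, $m\ge1$, and $1\le N_1\le N_2<\infty$,*

$$\overline{\mathsf{LPFA}}_m(T_{\mathcal D})=1-(1-e^{-b})^{m+d-1}.$$

*For CUSUM, $\overline{\mathsf{LPFA}}_m=1$ at every threshold $b>0$.*

*Proof.* *Upper bound.* Write $T=T_{\mathcal D}$ and replace $\Lambda_n$ by $1$ for $n>T$. This leaves $T$ unchanged and preserves (1). For the modified sequence, let $J$ be the smallest $i\ge0$ such that $L_i^{i+k}\ge B$ for some $k\in\mathcal D$. One such window ends at $T$ and none ends earlier, so

$$J+N_1\le T\le J+N_2,$$

with $J=\infty$ when $T=\infty$. Since the products are constant after $T$, we have $L_i^{i+N_2}\ge B$ on $\{J=i\}$.

The event $\{J\ge i\}$ is the intersection of an event in $\mathcal F_i$ with the events $\{L_i^{i+j}<c_j\}$, $1\le j\le N_2$, where

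$$c_j=B\big/\max\{L_h^i: 0\le h<i,\ i+j-h\in\mathcal D\}.$$

Here $c_j=\infty$ if the set is empty or its maximum is zero. Lemma 2 gives

$$B\,\mathsf P_\infty(J=i)\le\mathsf E_\infty[L_i^{i+N_2};J\ge i]\le\mathsf P_\infty(J\ge i).$$

Consequently,

$$u_{\ell+m}\ge\mathsf P_\infty(J>\ell+m-N_1)\ge(1-1/B)^{m+d-1}\,\mathsf P_\infty(J>\ell-N_2)\ge(1-1/B)^{m+d-1}u_\ell .$$

*Lower bound.* Fix $1<x<B$. Until the first success, let observation $n$ be an $x$-trial if $n<d$ and a $B$-trial if $n\ge d$. Later observations are idle, with one exception: if the first success occurred before time $d$, then observation $N_2$ is a confirming $(B/x)$-trial.

A confirmed success gives $T=N_2$. A first success at time $n\ge d$ gives $T=N_2+n-d$. There are no other alarms. Hence $u_{N_2-1}=1$ and

$$\mathsf P_\infty(T\le N_2-1+m)\ge\frac xB\Big[1-(1-1/B)^{m+d-1}\Big].$$

Now let $x\uparrow B$. When $N_1=1$, CUSUM stops at the same time as $T$ in this model, and $d$ can be taken arbitrarily large. ∎

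Thus FMA obeys (4) under any dependence. For WL CUSUM, inserting Markov's inequality into the i.i.d. bound of SST gives the exponent $mM$. Theorem 1 gives $m+M-1$ with no independence assumption.

The failure of CUSUM occurs even for stationary finite Markov chains. Use cycles of length $n\ge3$. In each cycle, run $x$-trials during the first $n-1$ steps until one succeeds, and confirm a success by a $(B/x)$-trial at step $n$. All other steps are idle. Let the observation be the position in the cycle together with the latest trial outcome. Start this chain in its stationary law, with $f_1=g_1$.

The times $2,\dots,2n$ contain a full cycle, so $u_{2n}\le(1-1/B)^{n-1}+1-x/B$. On the other hand, $T=2n$ if the chain starts at position one with a success and the second cycle consists of a failure, a success, and a confirmation. This has probability $(1-1/x)/(nxB)$. Letting $x\uparrow B$ and then $n\to\infty$ gives $\mathsf P_\infty(T=2n\mid T\ge2n)\to1$.

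## 4. No information on the duration

CUSUM fails because paths can accumulate just below its threshold and then cross it together. A $b$-reliable rule is allowed to prevent this by stopping some of them earlier. We now determine how much that can achieve.

### 4.1. Non-randomized rules

**Theorem 2.** *For all $b>0$ and $m\ge1$, every non-randomized $b$-reliable LR rule has $\overline{\mathsf{LPFA}}_m=1$.*

The difficulty is that a rule may use its own history as a source of random numbers. We handle this with the minimal-set method of topological dynamics (cf. Furstenberg 1981).

*Proof.* Suppose that $\overline{\mathsf{LPFA}}_m(T)\le\alpha<1$. Then $u_{n+1}\ge(1-\alpha)u_n$ in every model. Fix $y>1$ with $y\alpha<1$, and an integer $r$ with $y^r\ge B$.

A *plan* $Q$ writes random words $\xi_n$ of length $n$ in the letters $0,1,y$. At each step, depending on the word so far, it appends $0$, appends $1$, or appends the likelihood ratio of a $y$-trial drawn under $\mathsf P_\infty$. Appending $0$ is the limit in total variation of an $x$-trial as $x\to\infty$. Hence $u_{n+1}\ge(1-\alpha)u_n$ also holds under every plan.

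A *tree* is a set of finite words closed under taking prefixes. For a tree $t$ and a word $w$, put $t_w=\{v:wv\in t\}$. Write $t\equiv_K t'$ if $t$ and $t'$ contain the same words of length at most $K$. With these relations defining neighborhoods, the nonempty trees form a compact metrizable space. Call a nonempty tree $t$ *admissible* if

- (a) $Q(\xi_{n+1}\in t)\ge(1-\alpha)\,Q(\xi_n\in t)$ for all plans $Q$ and all $n\ge0$;
- (b) no word of $t$ has a zero-free block containing $r$ letters $y$.

By Lemma 1, the words on which $T$ has not yet stopped form an admissible tree. The *height* of an admissible tree is the largest number of letters $y$ in one of its zero-free words. By (b), it is less than $r$.

*Step 1: a minimal set.* For nonempty trees, write $t\to t'$ if for all $K$ and $\epsilon>0$ there are $Q$ and $n\ge0$ with $Q(t_{\xi_n}\equiv_K t')\ge1-\epsilon$. The set $\mathcal R(t)=\{t':t\to t'\}$ is closed and contains $t$.

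The relation is transitive. Indeed, if a plan of length $n'$ leads from $t'$ to $t''$ with accuracy $K$, precede it by a plan that leads from $t$ to $t'$ with accuracy $K+n'$.

If $t$ is admissible and $t\to t'$, then $t'$ is admissible. Property (b) holds because each word of $t'$ is a suffix of a word of $t$. For (a), run $Q$ and then any plan $Q'$. For $j\le K$, the probability that $\xi_{n+j}\in t$ is within $\epsilon$ of $Q'(\xi_j\in t')$, and we let $\epsilon\to0$.

By compactness, the members of any chain of sets $\mathcal R(t)$, with $t$ admissible, have a common element $s$. By transitivity they all contain $\mathcal R(s)$. Zorn's lemma therefore gives a minimal such set $\mathcal R$, and $\mathcal R(t)=\mathcal R$ for every $t\in\mathcal R$. Fix $t\in\mathcal R$ of smallest height.

*Step 2: returning to $t$.* By (a), $t$ contains the word $0$. It also contains every word $y1^k$. Otherwise a $y$-trial followed by ones would lose probability at least $1/y>\alpha$ in a single step.

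In particular $t\to t_0$, and so $t_0\to t$ by minimality. Put $k_0=0$. For $j=1,2,\dots$, choose a plan $Q_j$ of length $n_j\ge1$ that begins with $0$ and satisfies

$$Q_j\big(t_{\xi_{n_j}}\equiv_{k_{j-1}+j}t\big)\ge1-2^{-j},$$

and put $k_j=k_{j-1}+n_j$. Call a tree $s$ *$j$-good* if $s\equiv_{k_j+j}t$. Then $Q_j$ takes any $j$-good tree to a $(j-1)$-good tree with probability at least $1-2^{-j}$.

*Step 3: lowering the height.* The trees $t^{(j)}=t_{y1^{k_j-1}}$ are nonempty and have smaller height than $t$. The same holds for a subsequential limit $t'$. We show that $t\to t'$, which contradicts the choice of $t$.

Given $K$, choose a set $I$ of $K$ indices $j>K$ with $t^{(j)}\equiv_K t'$. Starting from $t$, run $Q_{\max I},\dots,Q_2,Q_1$ in this order. With probability at least $1-2^{-K}$, the current tree is $j$-good at the start of each $Q_j$ with $j>K$.

Now replace the initial $0$ of each $Q_j$, $j\in I$, by an independent $y$-trial. After the first of these trials succeeds, write ones until the total length $k_{\max I}$ is reached. If that success opens $Q_j$, the remaining word is $y1^{k_j-1}$. From a $j$-good tree, it leads to a tree $s$ with $s\equiv_j t^{(j)}\equiv_K t'$.

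The final tree therefore agrees with $t'$ up to length $K$ with probability at least $1-2^{-K}-(1-1/y)^K$. Since $K$ is arbitrary, $t\to t'$. ∎

### 4.2. Randomized CUSUM

Let $W_n=\max_{0\le i<n}L_i^n$ be the CUSUM statistic on the likelihood ratio scale:

$$W_n=X_{n-1}\Lambda_n,\qquad X_n=\max\{1,W_n\},\qquad X_0=1.$$

Stopping with probability proportional to $W_n$ keeps the mean of $X_n$ among the surviving paths bounded. The next lemma makes this precise.

**Lemma 3.** *Let $1<x\le A\le x^2$. Let $\tau\ge1$ be an $(\mathcal F_n)$-stopping time with $W_\tau\ge A$ on $\{\tau<\infty\}$, and let $T=\tau\wedge\inf\{n:W_n\ge x^2U_n\}$. Then in every model, for all $\ell,j\ge0$ and $z\in[x,A]$,*

$$\mathsf E_\infty[z-X_{\ell+j};\,T>\ell+j]\ge(1-1/x)^j(z-x)\,u_\ell. \tag{5}$$

*In particular, $\mathsf E_\infty[X_\ell;T>\ell]\le xu_\ell$.*

*Proof.* Put $c=[(x-1)^2+z-1]/x^2>0$ and $z'=(z-1)/c$. For all real $v$,

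$$(1-v/x^2)(z-v)-c(z'-v)=(1-v/x)^2. \tag{6}$$

Taking $v=x$ gives $c(z'-x)=(1-1/x)(z-x)$, and taking $v=z$ gives $z'\le z$. Thus $z'\in[x,z]$.

Given the data and $T\ge n$, let $s$ be the probability that the rule continues at time $n$, and let $v=W_n$. Either $s=1-v/x^2$, or else $s=0$ and $v\ge A$. In both cases

$$s\,(z-\max\{1,v\})\ge c\,(z'-v).$$

In the second case this holds because the right side is nonpositive. In the first case it follows from (6) when $v\ge1$. On $[0,1]$ both sides are affine in $v$, they agree at $0$, and the inequality holds at $1$.

Write $F_n(z)=\mathsf E_\infty[z-X_n;T>n]$. Taking expectations and using (1), we get $F_n(z)\ge cF_{n-1}(z')$. If $z=x$ then $z'=x$. Since $F_0(x)>0$, it follows that $F_n(x)\ge0$ for all $n$, which is (5) for $j=0$. Induction on $j$, using $c(z'-x)=(1-1/x)(z-x)$, completes the proof. ∎

Define

$$\psi(x)=(1-1/x)^{m-1}(1-x/B),\qquad1\le x\le B.$$

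Let $x_*=\sqrt B$ if $m=1$. If $m\ge2$, let $x_*\in(1,B)$ be the maximizer of $\psi$, which is the positive root of

$$x^2+(m-2)x=(m-1)B.$$

Since $x_*\le x_*^2$, this equation gives $B\le x_*^2$. The *randomized CUSUM* is

$$T_{\mathsf{RC}}=\inf\big\{n\ge1:W_n\ge\min\{B,\ x_*^2U_n\}\big\}.$$

**Theorem 3.** *For all $b>0$ and $m\ge1$, the rule $T_{\mathsf{RC}}$ is $b$-reliable, and every $b$-reliable LR rule $T$ satisfies*

$$\overline{\mathsf{LPFA}}_m(T)\ \ge\ \overline{\mathsf{LPFA}}_m(T_{\mathsf{RC}})=1-\psi(x_*).$$

*This value equals $e^{-b/2}$ for $m=1$. For fixed $m\ge2$ it is $(2+o(1))\sqrt{m-1}\,e^{-b/2}$ as $b\to\infty$.*

*Proof.* *Upper bound.* The rule $T_{\mathsf{RC}}$ stops no later than CUSUM, so it is $b$-reliable. As $x_*^2\ge B$, it continues at time $n$ with probability at least $1-W_n/B$. By (1) and Lemma 3 with $z=A=B$,

$$u_{\ell+m}\ge B^{-1}\,\mathsf E_\infty[B-X_{\ell+m-1};\,T_{\mathsf{RC}}>\ell+m-1]\ge\psi(x_*)\,u_\ell .$$

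*Lower bound for $m=1$.* Let $x=\sqrt B$, and suppose that $\overline{\mathsf{LPFA}}_1(T)=\alpha<1/x$. Up to time $n$, run $x$-trials until the first success and then stay idle. Let observation $n+1$ be another $x$-trial. By Lemma 1,

$$\alpha u_n\ge\mathsf P_\infty(T=n+1)\ge\frac{u_n-(1-1/x)^n}{x}.$$

Since $u_n\ge(1-\alpha)^n$, dividing by $u_n$ and letting $n\to\infty$ gives $\alpha\ge1/x$, a contradiction.

*Lower bound for $m\ge2$.* Put $\sigma_*=\psi(x_*)$. Suppose that for some $\sigma>\sigma_*$ we have $u_{\ell+m}\ge\sigma u_\ell$ for all $\ell$ in every model. Fix $0<\delta<\sigma-\sigma_*$. Choose an integer $r$ so large that $\eta=1-B^{-1/r}$ satisfies

$$\sigma_*\delta+\eta\le\delta(\sigma-\delta-\eta). \tag{7}$$

In particular $\sigma-\delta-\eta>0$.

We raise most of the surviving paths through the levels $x_j=B^{j/r}$. Put $n_j=j(m-1)$. For $1\le j\le r$ and $n_{j-1}<n\le n_j$, let observation $n$ be an $(x_j/X_{n-1})$-trial, so that $W_n\in\{0,x_j\}$. Let

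$$a_j=u_{n_j},\qquad z_j=\mathsf P_\infty(T>n_j,\ W_{n_j}=0),\qquad z_0=0.$$

All $a_j$ are positive, since $\sigma>0$.

There are two ways to end block $j$ at zero. A path may start there and fail $m-1$ trials, or it may start at $x_{j-1}$ and fail the first trial. Therefore

$$z_j\le(1-1/x_j)^{m-1}z_{j-1}+\eta\,a_{j-1}. \tag{8}$$

Next consider the model that agrees with this one up to time $n_j$ and has a $(B/x_j)$-trial at time $n_j+1=n_{j-1}+m$. The false alarm constraint in that model, together with Lemma 1, gives

$$\sigma a_{j-1}\le(1-x_j/B)\,a_j+z_j. \tag{9}$$

Assume that $z_{j-1}\le\delta a_{j-1}$, which is true for $j=1$. By (8), $z_j\le(\delta+\eta)a_{j-1}$, so (9) yields

$$(1-x_j/B)\,a_j\ge(\sigma-\delta-\eta)\,a_{j-1}>0. \tag{10}$$

Since $\psi(x_j)\le\sigma_*$, inequality (8) also yields

$$(1-x_j/B)\,z_j\le(\sigma_*\delta+\eta)\,a_{j-1}.$$

By (7), $z_j\le\delta a_j$. Induction now proves (10) for every $j\le r$. This is impossible for $j=r$, because $x_r=B$.

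Finally, the asymptotic formula follows from $x_*\sim\sqrt{(m-1)B}$. ∎

## 5. Choosing thresholds

In this section $b_1\le b_2\le\cdots$ and $b_1<\infty$. Put

$$p_k=e^{-b_k},\qquad H_K=mp_1+\sum_{k=2}^Kp_k .$$

### 5.1. A lower bound in a known model

Theorems 2 and 3 concern rules that must work in all models. The next result shows that much of the price remains when the model is known and only a fraction $\beta$ of the detection probability is required.

**Proposition 1.** *Let $K\ge1$ and $\varepsilon=\sqrt{(1+K/m)H_K}$. There is a model in which every stopping time satisfying (2), randomized or not, has*

$$\mathsf{LPFA}_m(T)\ge\mathsf{LPFA}_m^\star(T)\ge(\beta-4\varepsilon)H_K .$$

*Proof.* We may assume that $\varepsilon<1/4$. We may also assume that $b_K<\infty$, since otherwise decreasing $K$ preserves $H=H_K$ and decreases $\varepsilon$. Put

$$x=(K+m)/\varepsilon=\varepsilon m/H,$$

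so that $1<x<B_1$.

Until the first success, let observation $n$ be an $x$-trial if $n<K$ and a $B_1$-trial if $n\ge K$. If the first success occurs at time $i+1<K$, let observation $K$ be a confirming $(B_{K-i}/x)$-trial. All other observations after the first success are idle. Let $a=\mathsf{LPFA}^\star_m(T)$. We may assume that $a\le H$.

For $0\le i\le K+m-2$, put $k_i=\max\{1,K-i\}$ and $n_i=i+k_i$. Then $K\le n_i<K+m$ and $\sum_ip_{k_i}=H$. Let $A_i$ be the event that the first success occurs at time $i+1$. Let $C_i\subseteq A_i$ require in addition that the confirming trial, if there is one, succeeds.

On $C_i$ we have $L_i^{n_i}=B_{k_i}$. Also $\mathsf P_{i,k_i}(C_i)\ge1-i/x\ge1-\varepsilon$. By (3),

$$\mathsf P_{i,k_i}(C_i,\ T\le n_i)\ge\beta-2\varepsilon .$$

Split this event according to whether $T\le\min\{i,K-1\}$, $i<T<K$, or $T\ge K$. The first part has probability at most $\mathsf P_\infty(T<K)\le(1+K/m)a\le\varepsilon$. Changing measure on the other two parts gives

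$$\beta-3\varepsilon\le x\,\mathsf P_\infty(A_i,\ i<T<K)+B_{k_i}\mathsf P_\infty(C_i,\ K\le T<K+m).$$

Multiply by $p_{k_i}$ and sum over $i$. The events $A_i$ are disjoint, and $i<T<K$ implies $p_{k_i}\le p_{K+1-T}$. Hence

$$(\beta-3\varepsilon)H\le x\sum_{k=2}^Kp_k\,\mathsf P_\infty(T=K+1-k)+a .$$

Divide the last sum into consecutive groups of $m$ terms. Each group carries probability at most $a$. The weights in the first group are at most $p_1$, and those in a later group are at most the average weight of the preceding group. The sum is therefore at most $aH/m$. Since $xaH/m=\varepsilon a\le\varepsilon H$, the claim follows. ∎

For a constant threshold, take $K+m=\lfloor\beta\sqrt{mB}/8\rfloor$, so that $\varepsilon\le\beta/8$. With $m$ and $\beta$ fixed, the resulting model forces

$$\mathsf{LPFA}_m^\star(T)\ge\big(\beta^2/16+o(1)\big)\sqrt m\,e^{-b/2},\qquad b\to\infty .$$

In the same model, the FMA tuned to any one duration satisfies (2) for that duration and has $\mathsf{LPFA}_m\le me^{-b}$, by Theorem 1.

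### 5.2. Window-limited CUSUM design

**Corollary 1.** *Let $b_k=b$ for $k\le M$ and $b_k=\infty$ for $k>M$. If $(m+M)^2e^{-b}/m\to0$, then the infimum of $\overline{\mathsf{LPFA}}_m$ over $\mathbf b$-reliable LR rules is $(1+o(1))(m+M-1)e^{-b}$, and WL CUSUM attains it asymptotically.*

*Proof.* Combine Theorem 1 with Proposition 1 for $K=M$ and $\beta=1$. ∎

For fixed $m$, the corollary covers $M=o(e^{b/2})$. If instead $b\to\infty$ and $Me^{-b/2}\to\infty$, then by Theorems 1 and 3 randomized CUSUM improves the worst-case LPFA of WL CUSUM by an unbounded factor.

### 5.3. Duration-dependent thresholds

**Theorem 4.** *Let $\mathbf b$ be nondecreasing, $0<\alpha\le1/400$, and $K=\lceil2m/\alpha\rceil$.*

1. *If some $\mathbf b$-reliable LR rule has $\overline{\mathsf{LPFA}}_m\le\alpha$, then $H_K\le1600\,\alpha$.*
2. *If $H_K\le\alpha/18$, then the $\mathbf b$-reliable rule $T=T_{\mathbf b}\wedge\inf\{n:W_n\ge K^2U_n\}$ has $\overline{\mathsf{LPFA}}_m(T)\le\alpha$.*

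*Proof.* *Part 1.* Let $K'=\lceil m/(400\alpha)\rceil$, and suppose that $H_{K'}\ge2\alpha$. Raising all thresholds by a constant preserves reliability, so we may assume that $H_{K'}=2\alpha$. Proposition 1 then applies to $K'$ with $\varepsilon^2\le6/400<1/64$. It gives $\alpha\ge2\alpha(1-4\varepsilon)>\alpha$, a contradiction.

Thus $H_{K'}<2\alpha$. The terms $mp_1,p_2,p_3,\dots$ are nonincreasing and $K\le800K'$, so $H_K\le800H_{K'}\le1600\,\alpha$.

*Part 2.* We have $B_1\ge18m/\alpha\ge K$. Lemma 3 with $x=A=K$ gives $\mathsf E_\infty[X_n;T>n]\le Ku_n$ for all $n$.

We prove $u_{\ell+m}\ge(1-\alpha)u_\ell$ by induction on $\ell$, as in the local lemma of Erdős and Lovász (1975). For $0\le i<\ell$ with $\ell-i<K$, the induction hypothesis gives

$$u_i\le(1-\alpha)^{-(2/\alpha+1)}u_\ell\le8u_\ell .$$

An alarm at a time $n\in(\ell,\ell+m]$ is caused either by the random threshold or by a start $i$ with $L_i^n\ge B_{n-i}$. We bound the contributions in turn, using Ville's inequality for the last three.

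- The random threshold contributes at most $\sum_n\mathsf E_\infty[X_{n-1};T\ge n]/K^2\le mu_\ell/K\le\alpha u_\ell/2$.
- The $m$ starts $i\ge\ell$ contribute at most $mp_1u_\ell$.
- A start $i=\ell+1-k\ge0$ with $2\le k\le K$ requires $L_i^n\ge B_k$. It contributes at most $p_ku_i\le8p_ku_\ell$.
- The starts $i\le\ell-K$ require $X_\ell L_\ell^n\ge B_K$. Together they contribute at most $Kp_Ku_\ell\le H_Ku_\ell$.

The total is at most $(\alpha/2+9H_K)u_\ell\le\alpha u_\ell$. ∎

For example, part 2 applies to

$$b_k=\log\frac{\max\{m,\min\{k,K\}\}}{\alpha}+\log\Big(36+18\log\frac3\alpha\Big).$$

For fixed $m$, these thresholds are $(1+o(1))|\log\alpha|$ at durations of order $|\log\alpha|$, and they never exceed $(2+o(1))|\log\alpha|$. The doubling in Theorem 3 can therefore be confined to long changes.

### 5.4. Numerical illustration

Table 1 evaluates the exact formulas of Theorems 1 and 3 for $m=10$, one of the windows used by SST. By (4), its first row suffices for all three maximum likelihood rules when the data are independent.

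**Table 1.** Smallest $b$ that guarantees $\mathsf{LPFA}_{10}\le\alpha$ in every model, rounded to two decimals.

| Rule | $\alpha=10^{-1}$ | $\alpha=10^{-2}$ | $\alpha=10^{-3}$ |
|---|---|---|---|
| FMA, any window | 4.56 | 6.90 | 9.21 |
| WL CUSUM, $M=10$ | 5.20 | 7.54 | 9.85 |
| Randomized CUSUM | 8.11 | 12.79 | 17.40 |
| CUSUM | none | none | none |

## 6. Conclusions and discussion

With independent data, the three maximum likelihood rules share the false alarm bound (4). Under arbitrary dependence, their worst-case behavior is determined by what is known about the duration. FMA keeps the bound, and WL CUSUM pays as if the window $m$ were longer by $M-1$. CUSUM has no guarantee, and neither does any non-randomized $b$-reliable LR rule. A random threshold restores control, at exactly the price given in Theorem 3.

These are worst-case statements. Apart from the Markov example for CUSUM, the extremal models are non-stationary, and a particular time series model may admit much smaller thresholds. Also, requirement (2) is imposed for each change point and duration. The lower bounds therefore concern matching the informed test everywhere, and they do not bound the averaged maximin detection probability of SST for a given prior on the duration. The upper bounds use only (1), so they also apply under a composite pre-change hypothesis when the $\Lambda_n$ are replaced by conditional e-values.

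Three questions remain open: the exact minimax value for windows $M$ of order $e^{b/2}$, the minimax value over stationary models, and the extension to under-change densities that depend on the change point.
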